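\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage{thmtools,thm-restate}
\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Corollary,sibling=theorem]{corollary}
\declaretheorem[name=Definition,style=definition]{definition}
\declaretheorem[name=Remark,style=definition]{remark}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.2em}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leh}{\mathscr{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Exact Recovery from the Lehmer Transform:\\ the Half-Unit Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lehmer transform of a positive measure is the ratio of its power
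moments at two orders one unit apart. A measure with at most $k$ atoms, of
unknown positions and weights, is known to be determined up to total mass
by $2k-1$ values of the transform at unit-spaced orders. We find how far
the condition on the orders can be relaxed. For $k\ge3$, the orders
$s_1<\dots<s_{2k-1}$ determine every such measure if and only if
$s_{j+2}-s_j\ge1$ for all $j$. On an equally spaced grid the unit step can
therefore be halved, and below one half the number of values required
jumps. For $k\ge2$ and step $h$, the least sufficient number of consecutive
values is exactly $2k-1$ for $h\ge\frac12$, exactly $3k-3$ for
$\frac13\le h<\frac12$, and exactly $4k-5$ for $h=\frac14$. For every fixed
$h<\frac12$ its excess over $2k-1$ is of order $k$ as $k\to\infty$.
\end{abstract}

%=====================================================================
\section{Introduction}\label{sec:intro}
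%=====================================================================

A positive measure with $k$ atoms has $2k$ parameters, and its power
moments at any $2k$ real orders determine it. The placement of the orders
plays no role, because the difference of two such moment functions is a sum
of at most $2k$ exponentials and has at most $2k-1$ real zeros. Ratios of
moments behave differently. A ratio discards the common scale of its two
terms, and equality of two ratios is a bilinear condition on the two
measures. Whether a list of ratios determines a measure can then depend on
where the ratios are taken.

This paper studies that dependence for the Lehmer transform, the ratio of
the moments of orders $s$ and $s-1$. The family of means is
Lehmer's~\cite{lehmer1971}. Ataei and Wang~\cite{ataei2022} read it as a
curve in $s$, and Ataei~\cite{ataei2026} developed its statistical theory.
The exact-recovery theorem of~\cite{ataei2026} states that the values at
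$2k-1$ unit-spaced orders determine a $k$-atomic measure up to total mass,
and that fewer unit-spaced values do not. The sufficiency of finitely many
values of the empirical curve is derived there from this theorem, and the
same unit-spaced inversion is used by Ataei and
Vinogradov~\cite[Remark~3]{ataeivinogradov}. Its proof multiplies
consecutive values, which telescope into moments, and then applies Prony's
method.

What survives when the values do not telescope? General principles give two
answers. Clearing denominators produces a sum of $k^2$ exponentials, so any
$k^2$ orders suffice. Sontag's theorem on analytic
families~\cite{sontag2002} shows that $4k-1$ generic orders suffice, but it
does not decide a given set. We know of no earlier result that reaches the
count $2k-1$ off the unit grid, or shows that this count can fail.

We characterize the sets of $2k-1$ orders that permit exact recovery. For
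$k\ge3$ they are the sets in which no three orders lie in an open interval
of length one. No arithmetic relation among the orders is needed, and two
orders may be arbitrarily close. A single close triple, wherever it sits,
produces two nonproportional measures with the same $2k-1$ values.

On a grid of step $h$ the criterion places a threshold at $h=\frac12$, and
we compute the cost of crossing it. For $k\ge2$, the least number of
consecutive values that determines every measure with at most $k$ atoms
changes from $2k-1$ to $3k-3$ as soon as $h<\frac12$. It keeps that value
down to $h=\frac13$, and it equals $4k-5$ at $h=\frac14$. Every fixed step
below one half costs more than two values per atom as $k\to\infty$. All
these lower bounds concern measures with unknown weights, the class of the
exact-recovery theorem of~\cite{ataei2026}.

The tools have classical sources. The upper bounds count sign changes, in
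the manner of the theory of Chebyshev systems and total
positivity~\cite{polya1922,karlinstudden1966,karlin1968}. The
counterexamples replace logarithms of exponential sums by piecewise linear
limits, which is the idea of Viro's patchworking~\cite{viro2001}. One family
of them is obtained by truncating and perturbing the lattice companions of
the lognormal law, which go back at least to Leipnik~\cite{leipnik1982} and
whose Lehmer curve is computed in~\cite{ataei2026}.

Section~\ref{sec:foundations} fixes notation and states two counting lemmas;
Section~\ref{sec:recovery} states the characterization;
Section~\ref{sec:collisions} builds the counterexamples;
Section~\ref{sec:grids} treats equally spaced orders;
Section~\ref{sec:conclusion} records what remains open. The longer proofs
are in the Appendix.

%=====================================================================
\section{Foundations}\label{sec:foundations}
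%=====================================================================

For a nonzero positive measure $\mu$ on $(0,\infty)$ we write, as
in~\cite{ataei2026},
\begin{equation}\label{eq:defs}
Z_\mu(s)=\int x^s\dd\mu(x),\qquad K_\mu=\log Z_\mu,\qquad
\Leh_\mu(s)=\frac{Z_\mu(s)}{Z_\mu(s-1)}
\end{equation}
for the partition function, the free energy and the Lehmer transform. Let
$\M_k$ be the class of such measures with at most $k$ atoms. Their partition
functions are the sums of at most $k$ terms $e^{A(s)}$ with $A$ affine.

\begin{definition}[Determining and thin sets]
A set of real orders $S=\{s_1<\dots<s_N\}$ is \emph{$k$-determining} if any
$\mu,\nu\in\M_k$ with $\Leh_\mu=\Leh_\nu$ on $S$ are proportional. It is
\emph{thin} if
\begin{equation}\label{eq:thin}
s_{j+2}-s_j\ge1\qquad\text{for }1\le j\le N-2 .
\end{equation}
\end{definition}

To a pair $(\mu,\nu)$ we attach the functions
\begin{equation}\label{eq:HD}
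\begin{gathered}
H=K_\mu-K_\nu,\\
D(s)=\log\frac{\Leh_\mu(s)}{\Leh_\nu(s)}=H(s)-H(s-1)
=\int_{s-1}^sH'(u)\dd u .
\end{gathered}
\end{equation}
The measures are proportional exactly when $H$ is constant. Their curves
meet at $s$ exactly when $H'$ has integral zero over the \emph{window}
$(s-1,s)$. A set is thin when no point lies in three of its windows.

Three symmetries will be used. Multiplying both measures by $x^a$ translates
$H$, so a translate of a determining set is determining. The reflection
$x\mapsto1/x$ replaces $H(s)$ by $H(-s)$ and $D(s)$ by $-D(1-s)$, so it
exchanges left and right. Dilating $\nu$ alone by $e^c$ replaces $H'$ by
$H'-c$.

The first lemma bounds the number of zeros of $H'$ from above. It is an
application of P\'olya's Wronskian criterion~\cite{polya1922}, and it
depends on the positivity of the measures.

\begin{restatable}[Turning points]{lemma}{lemturning}\label{lem:turning}
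Let $\mu,\nu$ be nonzero positive measures.
\begin{enumerate}
\item Suppose that they are not proportional, and that $Z_\mu,Z_\nu$ are
finite on an open interval $J$. Suppose that $(0,\infty)$ is partitioned
into $n$ intervals, single points allowed, on each of which $\mu$ is a
constant multiple of $\mu+\nu$. Then $H'$ has at most $n-2$ zeros in $J$.
\item If $\mu,\nu\in\M_k$ and $c\in\R$, then $H'-c$ either vanishes
identically or has at most $2k-2$ real zeros.
\end{enumerate}
\end{restatable}

The second lemma bounds the number from below. Each window with integral
zero contains a sign change, but overlapping windows might share their sign
changes. For thin sets there are as many sign changes as windows.

\begin{restatable}[Windows]{lemma}{lemwindows}\label{lem:windows}
Let $\{s_1<\dots<s_N\}$ be thin, and let $w$ be continuous on $[s_1-1,s_N]$
with finitely many zeros. If $\int_{s_j-1}^{s_j}w=0$ for every $j$, then
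$w$ changes sign at $N$ or more points of $(s_1-1,s_N)$.
\end{restatable}

%=====================================================================
\section{Exact Recovery}\label{sec:recovery}
%=====================================================================

The two lemmas together show that thin sets of $2k-1$ orders are
determining. Our first theorem adds that, from three atoms on, no other sets
of this size are.

\begin{restatable}[Smallest determining sets]{theorem}{thmminimal}
\label{thm:minimal}
Let $k\ge1$.
\begin{enumerate}
\item No set of fewer than $2k-1$ orders is $k$-determining.
\item Every thin set of $2k-1$ orders is $k$-determining. A thin set of
$2k$ orders determines each $\mu\in\M_k$, up to total mass, among all
positive measures whose partition function is finite on a neighbourhood of
$[s_1-1,s_{2k}]$.
\item If $k\ge3$ and a set of $2k-1$ orders is not thin, then there are two
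nonproportional measures, with exactly $k$ atoms each, whose transforms
agree on it.
\item If $k\le2$, every set of $2k-1$ orders is $k$-determining.
\end{enumerate}
\end{restatable}

For example, the orders $0,\frac12,1,\frac32,2$ determine every measure with
three atoms, and so do the orders $0,\varepsilon,1,1+\varepsilon,2$ for each
$\varepsilon\in(0,1)$. The orders $0,\frac12,0.99,10,20$ do not. The
sufficiency statement of~\cite{ataei2026} extends accordingly.

\begin{corollary}[Sufficiency]\label{cor:sufficient}
For an i.i.d.\ positive sample of known size $n$, the values of the
empirical Lehmer curve on any thin set of $2n-1$ orders determine the order
statistic, and hence form a sufficient statistic.
\end{corollary}

\begin{proof}
The empirical measure lies in $\M_n$ and its total mass is known, so
Theorem~\ref{thm:minimal}(ii) determines it.
\end{proof}

\begin{remark}[Unknown weights]
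The negative statements in this paper allow arbitrary positive weights.
Samples of known size $n$ form a smaller class, for which special orders can
do better: the values at $1,\dots,n$ give the first $n$ power sums, and
Newton's identities then give the sample.
\end{remark}

%=====================================================================
\section{Collisions}\label{sec:collisions}
%=====================================================================

The counterexamples must satisfy exact equations at prescribed orders. We
construct them in a form that survives perturbation, so that further orders
can be added one block at a time.

\begin{definition}[Regular collision]
A \emph{regular collision} of type $(a,b)$ on a finite set $S$ is a pair of
nonproportional measures $\mu,\nu$, with exactly $a$ and $b$ atoms, such
that $D=0$ on $S$ and the differential of $(D(s))_{s\in S}$ with respect to
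the positions and weights of the atoms is surjective. A pair is
\emph{rising} on an interval if $H'>0$ and $H''>0$ there.
\end{definition}

Give each measure one more atom, both very far out. The new function $H$ is
close to the old one up to a chosen point $t$, and close to a freely chosen
affine function after it. That affine function can satisfy two equations.
At $t$ itself $H$ can take any value between the two branches, and this may
satisfy a third.

\begin{restatable}[Extension]{lemma}{lemextension}\label{lem:extension}
Let a regular collision of type $(a,b)$ on $S$ be given, and let
$u_1<u_2<u_3$ lie to the right of $S$.
\begin{enumerate}
\item If $D(u_1)>0$, there is a regular collision of type $(a,b+1)$ on
$S\cup\{u_1\}$. Its function $H$ can be made arbitrarily close to the given
one, in $C^2$, on any compact subset of $(-\infty,u_1)$.
\item There is a regular collision of type $(a+1,b+1)$ on
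$S\cup\{u_1,u_2\}$.
\item Suppose that $u_3-u_1<1$ and that the given pair is rising on
$[u_1-1,R]$, where $R>u_3$. Then for every $\varepsilon>0$ there is a
regular collision of type $(a+1,b+1)$ on $S\cup\{u_1,u_2,u_3\}$ that is
rising on $[u_1+\varepsilon,R]$.
\end{enumerate}
\end{restatable}

By reflection, part (ii) also adds two orders on the left. Likewise part (i)
adds an order $u$ on the left when $D(u)<0$, with arbitrarily small change
of $H$ on compact subsets of $(u-1,\infty)$. Part (iii) restores its own
hypothesis further to the right, and can therefore be iterated.

\begin{restatable}[Chains of triples]{proposition}{propchains}
\label{prop:chains}
Let $k\ge2$, and let $s_1<\dots<s_{3k-4}$ satisfy
\begin{equation}\label{eq:chain}
s_{3l+2}-s_{3l}<1\quad(1\le l\le k-2),\qquad
s_{3l+3}-s_{3l}>1\quad(1\le l\le k-3).
\end{equation}
Then these orders carry a regular collision of type $(k,k)$.
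\end{restatable}

A second construction reaches four orders per atom. Two measures share their
whole curve when $H$ has period one; this is the gauge freedom
of~\cite{ataei2026}. With finitely many atoms a nonconstant $H$ cannot be
periodic, but it can be close to a periodic triangular wave over a long
interval. The error can then be removed at two orders on each linear piece.

\begin{restatable}[Triangular waves]{proposition}{propwaves}
\label{prop:waves}
Let $k,r\ge1$ be integers and let $S$ be a finite subset of the interval
$1<s<(2k-1)/(2r)$. Suppose that $S$ contains no multiple of $1/(2r)$, and at
most two orders between any two consecutive multiples. Then $S$ carries a
regular collision of type $(k,k)$.
\end{restatable}

For $r=1$ the two measures are, up to total mass, perturbations of
\begin{equation}\label{eq:lattices}
\sum_{j=0}^{k-1}e^{-\lambda(j+1/2)^2/2}\,\delta_{e^{\lambda(j+1/2)}}
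\qquad\text{and}\qquad
\sum_{j=0}^{k-1}e^{-\lambda j^2/2}\,\delta_{e^{\lambda j}}
\end{equation}
with $\lambda$ large. These are truncations of two lattice companions of one
lognormal law.

%=====================================================================
\section{Equally Spaced Orders}\label{sec:grids}
%=====================================================================

Let $N(k,h)$ be the least $N$ for which $\{s_0+h,\dots,s_0+Nh\}$ is
$k$-determining. By translation it does not depend on $s_0$. The
exact-recovery theorem of~\cite{ataei2026} says that $N(k,1)=2k-1$.

Passing to a thin subset gives an upper bound for every $h$, but not the
sharp one. The next result uses Lemma~\ref{lem:turning}(ii) at a nonzero
level $c$. It yields determining sets whose thin subsets all have at most
$2k-2$ elements.

\begin{restatable}[Determining triples]{proposition}{proptriples}
\label{prop:triples}
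Let $k\ge2$ and $0<h<\frac12$, and let $t_1<\dots<t_{k-1}$ satisfy
$1\le t_{l+1}-t_l<1+h$. Then the $3k-3$ orders $t_l-h$, $t_l$, $t_l+h$,
where $1\le l\le k-1$, form a $k$-determining set.
\end{restatable}

This bound meets both constructions of Section~\ref{sec:collisions}.

\begin{theorem}[Cost of a grid]\label{thm:grid}
Let $k\ge2$.
\begin{enumerate}
\item If $h\ge\frac12$, then $N(k,h)=2k-1$.
\item If $\frac13\le h<\frac12$, then $N(k,h)=3k-3$.
\item $N(k,\frac14)=4k-5$.
\item For every $0<h<\frac12$, with $r=\lceil1/(4h)\rceil$ and
$q=\lceil1/h\rceil$,
\begin{equation}\label{eq:gridbounds}
\Bigl\lceil\frac{2k-1-2r}{2rh}\Bigr\rceil+1\;\le\;N(k,h)\;\le\;q(k-2)+3 .
\end{equation}
In particular
\begin{equation}\label{eq:slope}
\liminf_{k\to\infty}\frac{N(k,h)}k\;\ge\;\frac1{rh}\;>\;
\max\Bigl(2,\frac4{1+4h}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Assertion (i).} A grid of step $h\ge\frac12$ is thin, so
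Theorem~\ref{thm:minimal}(i) and (ii) apply.

\emph{Assertion (iv).} Since $1\le qh<1+h$, Proposition~\ref{prop:triples}
applies with $t_l=lqh$. Its orders lie among $q(k-2)+3$ consecutive grid
points, which gives the upper bound.

For the lower bound put $\ell=(2k-1)/(2r)-1$; we may assume $\ell>0$. Since
$(\lceil\ell/h\rceil-1)h<\ell$, we can translate $\lceil\ell/h\rceil$
consecutive grid points into $(1,1+\ell)$ so that they avoid the multiples
of $1/(2r)$. Since $1/(2r)\le2h$, at most two of them lie between
consecutive multiples. By Proposition~\ref{prop:waves} they are not
$k$-determining, so $N(k,h)\ge\lceil\ell/h\rceil+1$. Finally
$rh<\frac14+h$ for all $h$, and $rh=h$ when $h\ge\frac14$. Hence
$rh<\frac12$ in both ranges, and bound \eqref{eq:slope} follows.

\emph{Assertions (ii) and (iii).} The two sides of bound
\eqref{eq:gridbounds} both equal $3k-3$ at $h=\frac13$, and both equal
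$4k-5$ at $h=\frac14$. For $\frac13<h<\frac12$ the right side is $3k-3$.
In that range $2h<1<3h$, so $3k-4$ consecutive grid points satisfy
condition \eqref{eq:chain} and are not $k$-determining.
\end{proof}

%=====================================================================
\section{Conclusion}\label{sec:conclusion}
%=====================================================================

Exact recovery from $2k-1$ values of the Lehmer transform depends on how the
unit windows overlap. For $k\ge3$ it holds precisely when no three windows
have a common point. On a grid this allows the unit step to be halved at no
cost, while any smaller fixed step requires a number of additional values
proportional to the number of atoms.

Two questions remain. The first is the value of $N(k,h)$ for $h<\frac13$
other than $h=\frac14$, where we have only the bounds
\eqref{eq:gridbounds}. The second is whether $N(k,h)=O(k)$ uniformly in $h$,
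and more generally whether the curves of two nonproportional measures in
$\M_k$ meet only $O(k)$ times. A regular collision of type $(k,k)$ has $4k$
parameters and so involves at most $4k$ orders; a superlinear example would
need a different mechanism. The question is an instance of the problem of
counting real zeros of sums of products of sparse polynomials~\cite{kpt2015}.

\appendix
%=====================================================================
\section{Proofs}\label{app:proofs}
%=====================================================================

The results are restated and proved in the order of their logical
dependence. The two counting lemmas come first.

\lemturning*

\begin{proof}
\emph{Assertion (i).} Write $W$ for the Wronskian. We use the following
criterion~\cite{polya1922}, \cite[Chapter~XI]{karlinstudden1966}: if
$f_1,\dots,f_m$ are smooth on an interval and $W(f_1,\dots,f_j)$ has no zero
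there for $j=1,\dots,m$, then every nontrivial linear combination of
$f_1,\dots,f_m$ has at most $m-1$ zeros there.

Discard the intervals of $(\mu+\nu)$-measure zero, which only decreases $n$,
and number the others $B_1,\dots,B_n$ from left to right. Put
\[
g_i(s)=\int_{B_i}x^s\dd(\mu+\nu)(x),\qquad g=g_1+\dots+g_n .
\]
Then $Z_\mu=\sum_ic_ig_i$ with constants $c_i$ that are not all equal.
Since $Z_\mu/g=e^H/(1+e^H)$, the zeros of $H'$ are those of
\begin{equation}\label{eq:combination}
(Z_\mu/g)'=\sum_{i<n}(c_i-c_n)\,(g_i/g)' .
\end{equation}
For $i_1<\dots<i_j$, differentiation under the integral sign and the
Vandermonde formula give
\[
W(g_{i_1},\dots,g_{i_j})(s)=\int_{B_{i_1}\times\dots\times B_{i_j}}
(x_1\cdots x_j)^s\prod_{a<b}\log\frac{x_b}{x_a}\,
\dd(\mu+\nu)^{\otimes j}>0 .
\]
Hence, for $1\le j\le n-1$,
\[
W\bigl((g_1/g)',\dots,(g_j/g)'\bigr)=\frac{W(g,g_1,\dots,g_j)}{g^{j+1}}
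=\frac{(-1)^j}{g^{j+1}}\sum_{i>j}W(g_1,\dots,g_j,g_i)\neq0 .
\]
By the criterion, the combination \eqref{eq:combination} has at most $n-2$
zeros.

\emph{Assertion (ii).} Dilating $\nu$ reduces the claim to $c=0$. If the
measures are then proportional, $H'$ vanishes identically. Otherwise
partition $(0,\infty)$ into at most $2k$ intervals, each containing one atom
of $\mu+\nu$, and apply assertion (i).
\end{proof}

\lemwindows*

\begin{proof}
We use induction on $N$, the case $N=1$ being clear. Suppose that $N\ge2$
and that $w$ has fewer than $N$ sign changes. For each $j<N$ the induction
hypothesis gives at least $j$ sign changes in $(s_1-1,s_j)$ and at least
$N-j$ in $(s_{j+1}-1,s_N)$. One of them must lie in the intersection
\[
O_j=(s_{j+1}-1,\,s_j).
\]
By condition \eqref{eq:thin} the intervals $O_1,\dots,O_{N-1}$ are disjoint.
Each therefore contains exactly one sign change $z_j$, and there are no
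others. Put $z_0=s_1-1$, $z_N=s_N$ and
\[
\psi=\sum_{j=1}^N(-1)^j\,\mathbf 1_{(s_j-1,\,s_j)} .
\]
This function vanishes on each $O_j$, where exactly two consecutive windows
overlap. On the rest of the $j$th window it equals $(-1)^j$, and that part
of the window lies between $z_{j-1}$ and $z_j$. Thus $\psi w$ does not
change sign. It is nonzero almost everywhere on $(s_1-1,s_2-1)$, so
$\int\psi w\neq0$. But $\int\psi w$ is a signed sum of the window integrals,
all of which vanish.
\end{proof}

We turn to the constructions. They use the following consequence of the
inverse function theorem, which we call \emph{persistence}. Suppose that
maps $F_\lambda$ between Euclidean spaces converge to $F$ in $C^1$ near a
point $p$ as $\lambda\to\infty$, that $F(p)=0$, and that the differential of
$F$ at $p$ is surjective. Then for large $\lambda$ the map $F_\lambda$ has a
zero $p_\lambda$ at which its differential is surjective, and
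$p_\lambda\to p$.

\lemextension*

\begin{proof}
Tildes denote the extended pair. The \emph{old parameters} are the positions
and weights of the given atoms, and they vary near their given values.

\emph{Assertion (i).} For $\theta>0$ put
$\widetilde Z_\mu=Z_\mu$ and
$\widetilde Z_\nu(s)=Z_\nu(s)+\theta e^{\lambda(s-u_1)}$. As
$\lambda\to\infty$, $\widetilde H\to H$ locally uniformly on
$(-\infty,u_1)$, together with all derivatives in $s$ and in the parameters.
The limiting equations are the old ones, which do not involve $\theta$, and
\[
\log\frac{Z_\mu(u_1)}{Z_\nu(u_1)+\theta}=H(u_1-1).
\]
The left side decreases from $H(u_1)$ to $-\infty$, with nonzero derivative
in $\theta$. Since $H(u_1)>H(u_1-1)$, there is a solution $\theta>0$. The
differential of the limiting system is block triangular with surjective
diagonal blocks, so persistence applies. For large $\lambda$ the new atom is
distinct from the old ones. The function $\widetilde H$ is nonconstant
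because it approaches the nonconstant analytic function $H$ on a half-line.

\emph{Assertion (ii).} For $t\in\R$, $\theta>0$ and an affine function $A$,
put
\begin{equation}\label{eq:twonew}
\widetilde Z_\mu(s)=Z_\mu(s)+\theta e^{\lambda(s-t)+A(s)},\qquad
\widetilde Z_\nu(s)=Z_\nu(s)+\theta e^{\lambda(s-t)} .
\end{equation}
For large $\lambda$ this adds one atom to each measure. For fixed $s$ and
$t$, as $\lambda\to\infty$,
\begin{equation}\label{eq:limitH}
\widetilde H(s)\longrightarrow
\begin{cases}
H(s),&s<t,\\[2pt]
\log\dfrac{Z_\mu(t)+\theta e^{A(t)}}{Z_\nu(t)+\theta},&s=t,\\[8pt]
A(s),&s>t,
\end{cases}
\end{equation}
locally in $C^1$ as a function of the old parameters, $\theta$ and $A$.

Take $\theta=1$, and choose $t<u_1$ to the right of $S$ and of $u_1-1$, with
$t\neq u_2-1$. The limiting system consists of the old equations and
\[
A(u_1)=H(u_1-1),\qquad
A(u_2)=\begin{cases}H(u_2-1),&u_2-1<t,\\ A(u_2-1),&u_2-1>t.\end{cases}
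\]
In either case these two equations form a nonsingular linear system for the
coefficients of $A$. We conclude as in assertion (i).

\emph{Assertion (iii).} Use definition \eqref{eq:twonew} with $t=u_1$. All
three points $u_i-1$ lie to the left of $t$, so the new limiting equations
are
\begin{equation}\label{eq:threenew}
\begin{gathered}
A(u_2)=H(u_2-1),\qquad A(u_3)=H(u_3-1),\\
\log\frac{Z_\mu(u_1)+\theta e^{A(u_1)}}{Z_\nu(u_1)+\theta}=H(u_1-1).
\end{gathered}
\end{equation}
The first two make $A$ the secant line, through $u_2$ and $u_3$, of the
increasing and strictly convex function $H(\cdot-1)$. Hence $A'>0$ and
\[
A(u_1)<H(u_1-1)<H(u_1).
\]
As $\theta$ runs over $(0,\infty)$, the left side of the last equation in
\eqref{eq:threenew} decreases from $H(u_1)$ to $A(u_1)$, with nonzero
derivative. The system therefore has a solution, and its Jacobian in
$(A,\theta)$ is nonsingular. Persistence gives regular collisions for all
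large $\lambda$, with parameters tending to those of the limiting solution.

It remains to show that they are rising. The limiting solution satisfies
\begin{equation}\label{eq:HaboveA}
H>A\qquad\text{on }[u_1,R].
\end{equation}
Indeed, for $s\in[u_2,u_3]$ we have $A(s)\le A(u_3)=H(u_3-1)<H(s)$, and for
the other $s$ convexity gives $A(s)\le H(s-1)<H(s)$. Now put
$E(s)=\theta^{-1}e^{-\lambda(s-u_1)}$, so that
\[
\widetilde H=A+\log\bigl(1+EZ_\mu e^{-A}\bigr)-\log\bigl(1+EZ_\nu\bigr).
\]
On $[u_1+\varepsilon,R]$ the function $E$ is exponentially small in
$\lambda$, and differentiation gives, uniformly there,
\[
\widetilde H'=A'+o(1),\qquad
\widetilde H''=\lambda^2E\,\bigl(Z_\nu\,(e^{H-A}-1)+o(1)\bigr).
\]
Both are positive for large $\lambda$, by $A'>0$ and inequality
\eqref{eq:HaboveA}.
\end{proof}

The induction needs a starting pair.

\begin{lemma}[Seed]\label{lem:seed}
For $s_*\in\R$ and $\varepsilon>0$ there is a regular collision of type
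$(2,1)$ on $\{s_*\}$ that has $H''>0$ on $\R$ and is rising on
$[s_*-1+\varepsilon,\infty)$.
\end{lemma}

\begin{proof}
By translation take $s_*=1$. Let $Z_\nu=1$ and
\[
Z_\mu(s)=e^s+\theta e^{-\lambda s},\qquad
\theta=\frac{e-1}{1-e^{-\lambda}},\qquad\lambda>0 .
\]
Then $Z_\mu(0)=Z_\mu(1)$, so $D(1)=0$. Dilating $\nu$ by $e^c$ subtracts $c$
from $D$, so the collision is regular. The function $H''=K_\mu''$ is the
variance of a nondegenerate two-point law and is positive. Finally $H'(s)>0$
whenever $e^s>\lambda\theta e^{-\lambda s}$, and for large $\lambda$ this
holds for all $s\ge\varepsilon$.
\end{proof}

\propchains*

\begin{proof}
Fix $R>s_{3k-4}$. Take the seed on $\{s_2\}$, chosen, if $k\ge3$, to be
rising on $[s_3-1,\infty)$. Since $H$ is strictly convex, $D$ is strictly
increasing, and so $D(s_1)<0$. The reflected form of
Lemma~\ref{lem:extension}(i) gives a regular collision of type $(2,2)$ on
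$\{s_1,s_2\}$. This settles $k=2$. If $k\ge3$, the new pair can be taken to
be still rising on $[s_3-1,R]$, a compact subset of $(s_1-1,\infty)$.

Now add the triples $\{s_{3l},s_{3l+1},s_{3l+2}\}$ for $l=1,\dots,k-2$ in
turn, by Lemma~\ref{lem:extension}(iii). At each step but the last take
$\varepsilon=s_{3l+3}-1-s_{3l}$, which is positive by condition
\eqref{eq:chain}. The resulting pair is rising on $[s_{3l+3}-1,R]$, as the
next step requires. Each step adds one atom to each measure.
\end{proof}

\propwaves*

\begin{proof}
Put $\tau_i=i/(2r)$ and $J_i=(\tau_i,\tau_{i+1})$. With $i$ running from $1$
to $2k-2$, define
\[
P(s)=\frac s2+\sum_{i\text{ even}}(s-\tau_i)_+,\qquad
Q(s)=\sum_{i\text{ odd}}(s-\tau_i)_+ .
\]
Each is the maximum of $k$ affine functions with distinct slopes, say
$P=\max_jP_j$ and $Q=\max_jQ_j$. For $0\le i\le2k-2$, the difference $P-Q$
coincides on $J_i$ with an affine function $A_i$ of slope $(-1)^i/2$. It
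therefore has period $1/r$, and so period one, on $[0,\tau_{2k-1}]$.

Regard the coefficients of the $P_j$ and $Q_j$ as parameters. No point of
$S\cup(S-1)$ is one of the $\tau_i$. At each such point both maxima are thus
attained at unique indices, and these indices do not change under small
variations of the parameters. For $s\in S\cap J_i$ we have $i\ge2r$ and
\begin{equation}\label{eq:wave}
(P-Q)(s)-(P-Q)(s-1)=A_i(s)-A_{i-2r}(s-1),
\end{equation}
where $A_i$ is the difference of the two affine functions active on $J_i$.
At the initial parameters all the expressions \eqref{eq:wave} vanish.

Passing from $J_{i-1}$ to $J_i$ activates an affine function not used
before, so the linear map from the parameters to $(A_0,\dots,A_{2k-2})$ is
onto. Each $J_i$ contains at most two orders. The expressions
\eqref{eq:wave} can therefore be given arbitrary values, by choosing
$A_{2r},A_{2r+1},\dots$ in turn, and their differential is surjective.

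Now let $Z_\mu=\sum_je^{\lambda P_j}$ and $Z_\nu=\sum_je^{\lambda Q_j}$. At
each point other than the $\tau_i$, the function $H/\lambda$ converges to
$P-Q$ as $\lambda\to\infty$, in $C^1$ near the initial parameters.
Persistence, applied to $(D(s)/\lambda)_{s\in S}$, gives the collision. The
slopes remain distinct, so each measure has $k$ atoms, and $H$ is
nonconstant because $P-Q$ is.
\end{proof}

The characterization can now be assembled.

\thmminimal*

\begin{proof}
\emph{Assertion (i).} It suffices to treat sets of exactly $2k-2$ orders.
The pair $(\delta_1,\delta_2)$ is a regular collision of type $(1,1)$ on the
empty set. Apply Lemma~\ref{lem:extension}(ii) $k-1$ times.

\emph{Assertion (ii).} Let $\mu,\nu\in\M_k$ be nonproportional. By
Lemma~\ref{lem:turning}(ii), $H'$ has at most $2k-2$ zeros. By identity
\eqref{eq:HD} and Lemma~\ref{lem:windows}, $D$ cannot vanish on a thin set
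of $2k-1$ orders. If only $\mu$ is assumed to lie in $\M_k$, partition
$(0,\infty)$ into the atoms of $\mu$ and the open intervals that remain.
There are at most $2k+1$ parts, so Lemma~\ref{lem:turning}(i) allows at most
$2k-1$ zeros, and the same argument applies to $2k$ orders.

\emph{Assertion (iii).} We first construct a regular collision of type
$(3,3)$ on any five orders $s_1<\dots<s_5$ that are not thin. If
$s_5-s_3<1$, this is Proposition~\ref{prop:chains} with $k=3$. The case
$s_3-s_1<1$ follows by reflection.

In the remaining case $s_4-s_2<1$ and $s_5-1\ge s_3>s_2$. Fix $R>s_5$ and
take the seed on $\{s_1\}$, rising on $[s_2-1,\infty)$.
Lemma~\ref{lem:extension}(iii), with $\varepsilon=s_5-1-s_2$, gives a
regular collision of type $(3,2)$ on $\{s_1,\dots,s_4\}$ that is rising on
$[s_5-1,R]$. In particular $D(s_5)>0$, and Lemma~\ref{lem:extension}(i)
adds $s_5$ and yields type $(3,3)$.

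Now let $k\ge3$, and let $s_{j+2}-s_j<1$. Let $i$ be the largest odd integer
not exceeding $\min(j,2k-5)$. The five orders $s_i,\dots,s_{i+4}$ include
$s_j,s_{j+1},s_{j+2}$, so they carry a regular collision of type $(3,3)$. An
even number of orders remains on each side, $2k-6$ in all. Adding them in
pairs, by Lemma~\ref{lem:extension}(ii) and its reflection, gives a regular
collision of type $(k,k)$ on the whole set.

\emph{Assertion (iv).} For $k=1$ the transform is constant and equal to the
position of the atom. For $k=2$, let $\mu=\sum_ia_i\delta_{x_i}$ and
$\nu=\sum_jb_j\delta_{y_j}$ be nonproportional. The zeros of $D$ are those
of
\[
Z_\mu(s)Z_\nu(s-1)-Z_\nu(s)Z_\mu(s-1)
=\sum_{i,j}a_ib_j\,(x_i-y_j)\,(x_iy_j)^{s-1},
\]
which does not vanish identically, by assertion (ii). By Descartes' rule of
signs for exponential sums, three zeros would require four nonzero terms
with distinct bases and alternating signs. Label the atoms so that $x_1<x_2$
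and $y_1<y_2$. The two extreme terms would have opposite signs, so after
exchanging the measures if necessary, $x_1<y_1<y_2<x_2$. But then
$x_1y_1<x_1y_2<x_2y_1<x_2y_2$, and the signs are $-,-,+,+$.
\end{proof}

It remains to prove the upper bound for grids. We use an elementary fact
about a continuous function with finitely many zeros on an interval. If its
only possible sign change is from negative to positive and its integral is
positive, then its integral over every final subinterval is positive.
Symmetrically, if its only possible sign change is from positive to negative
and its integral is nonnegative, then its integral over every initial
subinterval is nonnegative.

\proptriples*

\begin{proof}
Suppose that nonproportional $\mu,\nu\in\M_k$ have the same transform at
these orders, and put $w=H'$. The function $w$ is not constant, since it is
not identically zero and has a window integral equal to zero. By
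Lemma~\ref{lem:turning}(ii), $w-c$ has at most $2k-2$ zeros for every $c$.
Subtracting the integrals over neighbouring windows gives
\begin{equation}\label{eq:cells}
\begin{aligned}
\alpha_l&:=\int_{t_l-h}^{t_l}w=\int_{t_l-1-h}^{t_l-1}w,\\
\beta_l&:=\int_{t_l}^{t_l+h}w=\int_{t_l-1}^{t_l-1+h}w .
\end{aligned}
\end{equation}
We call the intervals of integration in \eqref{eq:cells} \emph{cells}. With
$\varepsilon_l=t_{l+1}-1-t_l\in[0,h)$ we have
\begin{equation}\label{eq:shift}
\alpha_{l+1}=\int_{t_l-h+\varepsilon_l}^{t_l+\varepsilon_l}w .
\end{equation}
Reflection, followed by an exchange of the two measures, replaces $w(s)$ by
$w(-s)$. It preserves the hypotheses and exchanges the roles of the
$\alpha_l$ and the $\beta_l$.

\emph{Step 1: the numbers $\alpha_l$ and $\beta_l$ all have one sign.} The
sets $\bigcup_l\{t_l-h,t_l\}$ and $\bigcup_l\{t_l,t_l+h\}$ are thin and have
$2k-2$ elements each. By Lemma~\ref{lem:windows}, $w$ has exactly $2k-2$
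zeros $z_1<\dots<z_{2k-2}$, and all are sign changes. Applying that lemma to
the initial segments of the first set and the final segments of the second
gives
\begin{equation}\label{eq:zeros}
t_l-1<z_{2l-1}<t_l-h,\qquad t_l-1+h<z_{2l}<t_l .
\end{equation}
After exchanging the measures if necessary, $w$ is negative exactly on the
intervals $(z_{2l-1},z_{2l})$.

Since $w>0$ to the left of $t_1-1$, we have $\alpha_1>0$. Suppose that
$\alpha_l>0$ with $l<k-1$. By the inequalities \eqref{eq:zeros}, the only
possible sign change of $w$ on $(t_l-h,t_l)$ is from negative to positive,
and $w>0$ on $[t_l,t_l+\varepsilon_l]$. Identity \eqref{eq:shift} and the
elementary fact above give $\alpha_{l+1}>0$. Thus every $\alpha_l$ is
positive, and by reflection so is every $\beta_l$.

\emph{Step 2: the smallest of them gives a contradiction.} Put
\[
c=\frac1h\min_l\min(\alpha_l,\beta_l)>0,\qquad v=w-c .
\]
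The integral of $v$ over each cell is nonnegative, so $v$ is positive
somewhere in each cell. On the other hand
\[
\int_{t_l-1+h}^{t_l-h}w=-\alpha_l-\beta_l<0,
\]
so $v(\xi_l)<0$ for some $\xi_l\in(t_l-1+h,\,t_l-h)$.

The points $\xi_1<\dots<\xi_{k-1}$ cut the line into $k$ components. The two
cells adjacent to $t_1-1$ lie in the first component, and the two cells
adjacent to $t_l$ lie in the component that follows $\xi_l$. Hence $v$ is
positive somewhere in every component. This accounts for $2k-2$ sign
changes, and $v$ can have no other zeros. It follows that $\{v>0\}$ meets
each component in a single interval, and meets the first in a left
half-line.

That half-line meets the cell $(t_1-1,t_1-1+h)$, so it contains the cell
$(t_1-1-h,t_1-1)$. Therefore $\alpha_1>ch$. Suppose that $\alpha_l>ch$ with
$l<k-1$. The interval of positivity following $\xi_l$ meets both cells
adjacent to $t_l$, so it contains $t_l$. Thus $v$ can pass only from
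negative to positive on $(t_l-h,t_l)$, where its integral is positive. It
can pass only from positive to negative on $(t_l,t_l+h)$, where its integral
is nonnegative. By identity \eqref{eq:shift},
\[
\alpha_{l+1}-ch=\int_{t_l-h+\varepsilon_l}^{t_l}v
+\int_{t_l}^{t_l+\varepsilon_l}v>0 .
\]
So $\alpha_l>ch$ for every $l$, and by reflection $\beta_l>ch$ for every
$l$. This contradicts the definition of $c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{lehmer1971}
Lehmer, D.H.: On the compounding of certain means. J. Math. Anal. Appl.
\textbf{36}, 183--200 (1971)

\bibitem{ataei2022}
Ataei, M., Wang, X.: Theory of Lehmer transform and its applications in
identifying the electroencephalographic signature of major depressive
disorder. Sci. Rep. \textbf{12}, 3663 (2022)

\bibitem{ataei2026}
Ataei, M.: Lehmer transform. arXiv:2609.05790 (2026)

\bibitem{ataeivinogradov}
Ataei, M., Vinogradov, V.V.: On Lehmer--Mellin--Lambert transform and
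related topics. arXiv:2612.43725

\bibitem{sontag2002}
Sontag, E.D.: For differential equations with $r$ parameters, $2r+1$
experiments are enough for identification. J. Nonlinear Sci. \textbf{12},
553--583 (2002)

\bibitem{polya1922}
P\'olya, G.: On the mean-value theorem corresponding to a given linear
homogeneous differential equation. Trans. Amer. Math. Soc. \textbf{24},
312--324 (1922)

\bibitem{karlinstudden1966}
Karlin, S., Studden, W.J.: Tchebycheff Systems: With Applications in
Analysis and Statistics. Interscience, New York (1966)

\bibitem{karlin1968}
Karlin, S.: Total Positivity, vol.~I. Stanford University Press, Stanford
(1968)

\bibitem{viro2001}
Viro, O.: Dequantization of real algebraic geometry on logarithmic paper.
In: European Congress of Mathematics (Barcelona, 2000), vol.~I,
pp.~135--146. Birkh\"auser, Basel (2001)

\bibitem{leipnik1982}
Leipnik, R.: The lognormal distribution and strong non-uniqueness of the
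moment problem. Theory Probab. Appl. \textbf{26}, 850--852 (1982)

\bibitem{kpt2015}
Koiran, P., Portier, N., Tavenas, S.: A Wronskian approach to the real
$\tau$-conjecture. J. Symbolic Comput. \textbf{68}, 195--214 (2015)

\end{thebibliography}

\end{document}
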